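\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\sG}{\mathscr G}
\newcommand{\sA}{\mathscr A}
\newcommand{\sR}{\mathscr R}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Reachable states for stochastic lattice dynamics]{Reachable states and minimal time for stochastic lattice dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

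\begin{document}

\begin{abstract}
Hannani, Phung, Tran and Tr\'elat proposed to control energy transport in a harmonic lattice through its conservative noise. We determine the states that such controls can reach. The lattice is periodic, of any dimension, with scalar displacements, and it starts in local equilibrium with a bounded profile. The control is any open-loop linear noise on the momenta that conserves momentum and energy and is too weak to move energy by itself on the hyperbolic scale. It may depend on space and time, and its range may grow with the lattice.

In the macroscopic limit, the lattice can follow a trajectory of local equilibria if and only if the trajectory satisfies the local entropy inequality for every convex entropy. The measure-valued form of these inequalities describes the reachable set at every time. The same conditions describe the closure of the set of solutions of the phonon Boltzmann equation controlled through its kernel. If the couplings span all directions, every state majorized by the initial one is reachable in a time independent of the data. For the nearest neighbor chain, the least such time is the time the fastest phonon takes to go once around the ring.
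\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Heat in an insulating crystal is carried by lattice waves. The standard model is the Fermi-Pasta-Ulam chain, whose harmonic part is
\[
H(\beta,\alpha)=\frac12\sum_n\left(\alpha_n^2+\omega_0^2\beta_n^2+A(\beta_{n+1}-\beta_n)^2\right),\qquad \omega_0\ge0,\ A>0.
\]
Here $\beta_n$ is a displacement and $\alpha_n$ a momentum. The dispersion relation is
\begin{equation}\label{nn}
\omega(k)^2=\omega_0^2+2A(1-\cos 2\pi k).
\end{equation}
The anharmonic terms are hard to treat (see the review \cite{GLM}). In \cite{BBO} they were replaced by a noise that conserves momentum and energy. Basile, Olla and Spohn \cite{BOS} proved that, for weak noise, the energy density $W$ at position $x$ and wave number $k$ solves
\begin{equation}\label{boltz}
\partial_tW+v(k)\cdot\nabla_xW=O_\K W:=\int_{\T^d}\K\,\big(W(t,x,k')-W(t,x,k)\big)\,dk',
\end{equation}
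where $v=\nabla\omega/2\pi$ and the \emph{transition kernel} $\K$ is determined by the noise.

Hannani, Phung, Tran and Tr\'elat \cite{HPTT} turned the noise into a control, after treating controls at a point thermostat in \cite{HTPT}. With a noise of range $N$ on the chain they obtain a family of kernels with $N-\lfloor N/2\rfloor$ free parameters, and they give analogous constructions in higher dimension. The purpose of changing the kernel is to direct the energy, and this leads to the question studied here. \emph{Given two energy distributions $W_0,W_1$ and a time $T$, is there a conservative noise that takes the lattice from $W_0$ to $W_1$ in time $T$?}

We let the noise, and hence $\K$, depend on $t$ and $x$. Since $\K$ is nonnegative and symmetric, every bounded solution of \eqref{boltz} satisfies
\begin{equation}\label{second}
\partial_t\int\Phi(W)\,dk+\nabla_x\cdot\int v\,\Phi(W)\,dk\le0\qquad\text{for every convex }\Phi.
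\end{equation}
This is a local second law. For $\Phi(W)=\pm W$ it is the conservation of energy. We prove that there is no other obstruction. For a periodic scalar lattice started in local equilibrium with a bounded profile, and for the open-loop noises of Definition \ref{adm}, the results are as follows.
\begin{itemize}
\item The lattice can be made to follow a trajectory $W$ of local equilibria if and only if $W$ satisfies \eqref{second} (Theorem \ref{traj}).
\item The possible limits of the Wigner distribution are exactly the barycenters of the measure-valued solutions of \eqref{second}. This gives the reachable set for every $T$ (Theorem \ref{reach}).
\item If the couplings span $\R^d$, then after a finite time, independent of $W_0$, the reachable set consists of all states majorized by $W_0$. For \eqref{nn} the least such time is $1/\sup|v|$ (Theorem \ref{time}).
\end{itemize}
In particular, under the last assumption a purely dissipative control can turn $W_0$ into any of its rearrangements in phase space, with no entropy production in the limit.

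The main difficulty in the construction is that a noise acting on momenta cannot distinguish $k$ from $-k$. Its kernel is even in each variable, so scattering a mode destroys the difference between that mode and its opposite. We overcome this with thin, strongly scattering layers, which act as mirrors and produce no entropy in the limit. Between two nearby mirrors, opposite modes separate in space after a quarter of a period, and can then be addressed one at a time. For the converse, the difficulty is that a general noise has no kinetic equation. We follow instead each level set of $W_0$ through the microscopic dynamics.

The closest earlier result that we know is that of Kolmes and Fisch \cite{KF}, on a problem of Fisch and Rax \cite{FR}. For the spatially homogeneous equation, with no parity constraint on the kernel, they show that pairwise averaging can exchange the contents of two regions. We use their exchange procedure in Lemma \ref{mix}. The known controllability results for radiative transfer \cite{KY,Ac} concern boundary sources and a fixed kernel. Measure-valued solutions go back to DiPerna \cite{DP}, and Theorem \ref{reach} is similar in spirit to the result of \cite{SW} for the Euler equations. Our time discretization resembles Brenier's transport-collapse scheme \cite{Br84}, and the upper bound in Theorem \ref{time} adapts his generalized flow on the torus \cite{Br89}.

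We do not treat feedback controls or vector displacements. In the appendix we compute the reachable set explicitly for a chain with two initial temperatures.

\section{The Setting}

\subsection{Preliminaries}
Let $d\ge1$, $\eps=1/L$ and $\Lambda=(\Z/L\Z)^d$. Each site carries $\beta_n,\alpha_n\in\R$. The coupling $\sigma:\Z^d\to\R$, with $\hat\sigma(k)=\sum_n\sigma_ne^{-2\pi ik\cdot n}$, satisfies:
\begin{enumerate}[label=($\sigma$\arabic*)]
\item $\sigma_n\ne0$ for some $n\neq0$;
\item $\sigma$ is even and decays exponentially;
\item $\hat\sigma(k)>0$ for $k\in\T^d\setminus\{0\}$.
\end{enumerate}
Both the pinned and the unpinned case are allowed. The function $\omega=\sqrt{\hat\sigma}$ is Lipschitz, and $v=\nabla\omega/2\pi$ is bounded, odd, and continuous away from $0$. Since $\hat\sigma$ is analytic and not constant, we may label the coordinates so that $v_1\ne0$ almost everywhere.

We write $g(D)$ for the Fourier multiplier on $\Lambda$ with symbol $g$. The energy is $\frac12|u|^2$, where $u=(\omega(D)\beta,\alpha)$, and the wave is $\phi=(\omega(D)\beta+i\alpha)/\sqrt2$.

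Let $X=\T^d_x\times\T^d_k$. A \emph{polynomial} is a real trigonometric polynomial. A \emph{profile} is a measurable function $X\to[0,1]$. The dynamics is linear, so the bound $1$ is only a normalization. We write $f_e,f_o$ for the even and odd parts of $f$ in $k$.

For $p,m\in\Z^d$ put $(U_{p,m}\phi)_n=e^{2\pi i\eps p\cdot(n+m/2)}\phi_{n+m}$. For a real function $f=\sum f_{p,m}e^{2\pi i(p\cdot x+m\cdot k)}$ in $L^2(X)$, define
\[
\Op f=\sum_{|p|_\infty,|m|_\infty<L/2}f_{p,m}U_{p,m},\qquad
Qf=\begin{pmatrix}\operatorname{Re}\Op f&-\operatorname{Im}\Op f\\ \operatorname{Im}\Op f&\operatorname{Re}\Op f\end{pmatrix},
\]
with real and imaginary parts taken entrywise. The matrix $\Op f$ is Hermitian, $Qf$ is real symmetric, and $Q1=I$. On real matrices of the size of $Qf$ we use the scalar product $\langle C,C'\rangle_\eps=\frac12\eps^d\Tr C^\top C'$. On complex $\Lambda\times\Lambda$ matrices we use $\|B\|_\eps^2=\eps^d\Tr B^*B$. For matrices, $o(1)$ and $O(\eps)$ refer to these norms.

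\begin{lemma}\label{calc}
\begin{enumerate}[label=(\alph*)]
\item $Q$ is a contraction, and $Q^*Q\to I$ strongly on $L^2(X)$.
\item If $f\ge0$, then $Qf$ is within $o(1)$ of a positive semidefinite matrix.
\item If $f$ is a polynomial, then $\omega(D)\Op f$ and $(\Op f)\omega(D)$ both equal $\Op(\omega f)+o(1)$, and
\[
\eps^{-1}[\bH,Qf]=-Q(v\cdot\nabla_xf)+o(1),\qquad \bH:=\begin{pmatrix}0&\omega(D)\\-\omega(D)&0\end{pmatrix}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $U_{p,m}$ in the sum are orthonormal, which gives (a). Since $U_{p,m}U_{p',m'}=(1+O(\eps))U_{p+p',m+m'}$, we have $Q(g^2)=(Qg)^2+O(\eps)$ for polynomials $g$. Such squares are dense in the nonnegative cone of $L^2$, so (b) follows.

If $g(k)$ is bounded and continuous away from $0$, then $\|g(D)\|_\eps\to\|g\|_2$ by Riemann sums. Approximating $g$ in $L^2$ by polynomials, we see that $g(D)\Op f$ and $(\Op f)g(D)$ equal $\Op(gf)+o(1)$. Finally, $\bH$ is the real form of $-i\omega(D)$, and
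\[
\eps^{-1}[\omega(D),U_{p,m}]=U_{p,m}\,\eps^{-1}\big(\omega(D+\eps p)-\omega(D)\big).
\]
The last symbol is bounded and tends to $2\pi p\cdot v$ locally uniformly away from $0$. This proves (c).
\end{proof}

The state of the lattice is described by $C^\eps(t)=\E[u(t)u(t)^\top]$. Its \emph{Wigner distribution} is $W^\eps(t)=Q^*C^\eps(t)$, that is,
\[
\int_X S\,W^\eps(t)=\eps^d\,\E\big\langle\phi(t),(\Op S)\phi(t)\big\rangle .
\]

\begin{definition}
A family $C^\eps$ is in \emph{local equilibrium with profile $f$} if $\|C^\eps-Qf\|_\eps\to0$.
\end{definition}
This says that, at the level of second moments, the mode $k$ near $x$ has temperature $f(x,k)$. It implies $W^\eps\to f$ in $L^2$. By Lemma \ref{calc}(b), every profile is attained by Gaussian states.

\subsection{Control setting for the lattice}
A \emph{control} is given, for each $\eps$, by finitely many real antisymmetric $\Lambda\times\Lambda$ matrices $M_j(t)$ with zero row sums. They are deterministic, bounded and measurable in $t\in[0,T]$. The vector fields $\lambda_j=(M_j\alpha)\cdot\nabla_\alpha$ are the general linear vector fields that conserve $\sum\alpha_n$ and $\sum\alpha_n^2$. The noise has generator $\sum_j\lambda_j^2$, and in macroscopic time the system is
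\begin{equation}\label{system}
\begin{split}
d\beta&=\eps^{-1}\alpha\,dt,\\
d\alpha&=-\eps^{-1}\omega(D)^2\beta\,dt+\sum_jM_j^2\alpha\,dt+\sqrt2\sum_jM_j\alpha\,dY_j .
\end{split}
\end{equation}
The Wiener processes $Y_j$ are independent of each other and of the initial state.

\begin{definition}\label{adm}
A control is \emph{admissible} if, with $|n-n'|$ the distance in $\Lambda$,
\[
\mathcal D^\eps:=\eps^{d+2}\int_0^T\sum_j\sum_{n,n'}|n-n'|^2M_j(t;n,n')^2\,dt\longrightarrow0\qquad\text{as }\eps\to0.
\]
\end{definition}
The number $\mathcal D^\eps$ measures the mean square macroscopic displacement of energy caused by the noise alone. Say that a control has \emph{range} $N$ and \emph{strength} $\Gamma$ if each $M_j$ is supported in a set of diameter at most $N$ and $\sum_j\|M_j(t)\|_\eps^2\le\Gamma$. Then $\mathcal D^\eps\le T\eps^2N^2\Gamma$. The kinetic regime of \cite{BOS,HPTT} is $N,\Gamma=O(1)$. A noise of fixed range that is as strong as the Hamiltonian part has $\Gamma\sim\eps^{-1}$, and is also admissible.

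\subsection{Control setting for the kinetic equation}
A \emph{kernel} is a bounded measurable function $\K(t,x,k,k')\ge0$ that is symmetric in $(k,k')$ and even in each of $k$ and $k'$. The propagator $V_t^\K$ of \eqref{boltz} preserves positivity, constants and integrals, so it is a contraction on every $L^p(X)$. We write $W^\K(t)=V^\K_tW_0$. Duhamel's formula gives, for a profile $W_0$,
\begin{equation}\label{duh}
\sup_{t\le T}\|W^\K(t)-W^{\K'}(t)\|_1\le\|\K-\K'\|_{L^1}.
\end{equation}
The free flow is $F_tf(x,k)=f(x-tv(k),k)$.

A \emph{Young measure} is a measurable family $\nu_{t,x,k}$ of probability measures on $[0,1]$. We write $\langle\nu,\Phi\rangle=\int\Phi(\theta)\,\nu(d\theta)$, and call $\langle\nu,\theta\rangle$ the barycenter.

\begin{definition}
A Young measure $\nu$ on $(0,T)\times X$ is an \emph{entropic evolution from $W_0$ to $W_1$} if
\begin{equation}\label{E}
\int_X\chi(T)\Phi(W_1)-\int_X\chi(0)\Phi(W_0)\le\int_0^T\!\!\int_X(\partial_t\chi+v\cdot\nabla_x\chi)\,\langle\nu,\Phi\rangle
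\end{equation}
for all convex $\Phi\in C[0,1]$ and all nonnegative $\chi(t,x)$ in $C^1([0,T]\times\T^d)$.
\end{definition}
The test functions do not depend on $k$. For $\nu=\delta_W$, condition \eqref{E} is the weak form of \eqref{second} with data at both ends.

\section{Main Results}

Throughout, $T>0$, the functions $W_0,W_1$ are profiles, and $W:(0,T)\times X\to[0,1]$ is measurable. We assume ($\sigma$1)--($\sigma$3), and that $C^\eps(0)$ is in local equilibrium with profile $W_0$.

\subsection{Achievable trajectories}

\begin{theorem}\label{traj}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is an admissible control such that
\[
\int_0^T\|C^\eps(t)-QW(t)\|_\eps^2\,dt\to0\quad\text{and}\quad\|C^\eps(T)-QW_1\|_\eps\to0.
\]
\item There are kernels $\K_i$ such that $W^{\K_i}\to W$ in $L^2((0,T)\times X)$ and $W^{\K_i}(T)\to W_1$ in $L^2(X)$.
\item $\delta_W$ is an entropic evolution from $W_0$ to $W_1$.
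\end{enumerate}
\end{theorem}

\subsection{The reachable set}
A general control need not keep the lattice in local equilibrium. The next theorem describes all limit points of the Wigner distribution. These always take values in $[0,1]$, by Proposition \ref{nec}.

\begin{theorem}\label{reach}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is an admissible control such that $W^\eps\rightharpoonup W$ and $W^\eps(T)\rightharpoonup W_1$ weakly in $L^2$, along some sequence $\eps\to0$.
\item There are kernels $\K_i$ such that $W^{\K_i}\rightharpoonup W$ weakly and $W^{\K_i}(T)\to W_1$ strongly in $L^2$.
\item $W$ is the barycenter of an entropic evolution from $W_0$ to $W_1$.
\end{enumerate}
In that case the control can be chosen so that (i) holds along the whole family and $C^\eps(T)$ is in local equilibrium with profile $W_1$.
\end{theorem}

Let $\sR_T(W_0)$ be the set of weak limit points of $W^\eps(T)$ under admissible controls. By Theorem \ref{reach}, it is the set of endpoints of entropic evolutions from $W_0$. It is therefore convex, and it is the $L^2$ closure of $\{W^\K(T):\K\text{ a kernel}\}$.

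\begin{remark}
For any prescribed accuracy, our controls have fixed range and strength, so they lie in the kinetic regime. To reach the target exactly as $\eps\to0$ we let the range and the strength diverge, as slowly as we wish. The controls depend on the initial state only through $W_0$.
\end{remark}

\subsection{Minimal time}
The profiles \emph{majorized} by $W_0$ form the set
\[
\mathscr M(W_0)=\Big\{W_1:\int_X\Phi(W_1)\le\int_X\Phi(W_0)\text{ for all convex }\Phi\in C[0,1]\Big\}.
\]
Taking $\chi=1$ in \eqref{E} shows that $\sR_T(W_0)\subset\mathscr M(W_0)$. Let $\Sigma=\int v\otimes v\,dk$. Since $\xi\cdot\nabla\hat\sigma\equiv0$ exactly when $\xi$ is orthogonal to the support of $\sigma$, the matrix $\Sigma$ is invertible if and only if this support spans $\R^d$.

\begin{theorem}\label{time}
\begin{enumerate}[label=(\alph*)]
\item If the support of $\sigma$ spans $\R^d$ and $T\ge\sup_{k\ne0}|\Sigma^{-1}v(k)|_{\ell^1}$, then $\sR_T(W_0)=\mathscr M(W_0)$ for every profile $W_0$.
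\item If $T\|v_i\|_\infty<1$ for some $i$, then $\sR_T(W_0)\neq\mathscr M(W_0)$ for some profile $W_0$.
\item For the chain \eqref{nn}, we have $\sR_T(W_0)=\mathscr M(W_0)$ for every profile $W_0$ if and only if
\[
T\ge\frac1{\|v\|_\infty}=\frac{2}{\sqrt{\omega_0^2+4A}-\omega_0}.
\]
\end{enumerate}
\end{theorem}

\section{Conservation laws}

Let $\bM_j=\diag(0,M_j)$. By It\^o's formula applied to \eqref{system},
\begin{equation}\label{cov}
\frac{d}{dt}C^\eps=\eps^{-1}[\bH,C^\eps]+\sum_j[\bM_j,[\bM_j,C^\eps]].
\end{equation}
The propagator $\mathcal S_t$ of \eqref{cov} has the form $\mathcal S_tC=\E[\mathbf O_tC\mathbf O_t^\top]$, where $\mathbf O_t$ is the fundamental matrix of the equation for $u$. So it preserves positive semidefiniteness, and it fixes $I$ by \eqref{cov}. The commutator with an antisymmetric matrix is skew-adjoint for $\langle\cdot,\cdot\rangle_\eps$. Hence
\begin{equation}\label{diss}
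\|\mathcal S_tC\|_\eps^2+2\int_0^t\sum_j\|[\bM_j,\mathcal S_sC]\|_\eps^2\,ds=\|C\|_\eps^2 .
\end{equation}

\begin{proposition}\label{nec}
Consider an admissible control. Every sequence $\eps\to0$ has a subsequence along which $W^\eps$ and $W^\eps(T)$ converge weakly to the barycenters of Young measures $\nu$ on $(0,T)\times X$ and $\nu^T$ on $X$ that satisfy
\begin{equation}\label{cons}
\int_X\chi(T)\langle\nu^T,\Phi\rangle-\int_X\chi(0)\Phi(W_0)=\int_0^T\!\!\int_X(\partial_t\chi+v\cdot\nabla_x\chi)\langle\nu,\Phi\rangle
\end{equation}
for all $\Phi\in C[0,1]$ and all $\chi(t,x)$ of class $C^1$. In particular, $\nu$ is an entropic evolution from $W_0$ to the barycenter of $\nu^T$.
\end{proposition}
\begin{proof}
Put $C_\Phi(t)=\mathcal S_tQ\Phi(W_0)$ and $m^\eps_\Phi=Q^*C_\Phi$. Then $\|m^\eps_\Phi(t)\|_2\le\|\Phi\|_\infty$. Since $C[0,1]$ is separable, along a subsequence $m_\Phi^\eps$ and $m_\Phi^\eps(T)$ converge weakly for every $\Phi$.

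The limits are linear in $\Phi$ and equal $1$ for $\Phi=1$. If $\Phi\ge0$ and $0\le f\in L^2(X)$, then Lemma \ref{calc}(b) and the positivity of $\mathcal S_t$ give $\langle Qf,C_\Phi(t)\rangle_\eps\ge-o(1)$, uniformly in $t$. So the limits are nonnegative for $\Phi\ge0$. By the Riesz theorem they have the form $\langle\nu,\Phi\rangle$ and $\langle\nu^T,\Phi\rangle$. For $\Phi(\theta)=\theta$ we have $\|C^\eps(t)-C_\Phi(t)\|_\eps\le\|C^\eps(0)-QW_0\|_\eps\to0$, which identifies the barycenters.

By density, it suffices to prove \eqref{cons} when $\chi$ is a polynomial in $x$ with coefficients of class $C^1$ in $t$. For small $\eps$, $Q\chi$ is then multiplication by $\chi(t,\eps n)$. By \eqref{cov} and Lemma \ref{calc}(c),
\[
\frac d{dt}\langle Q\chi,C_\Phi\rangle_\eps=\int_X(\partial_t\chi+v\cdot\nabla_x\chi)\,m^\eps_\Phi-\sum_j\big\langle[\bM_j,Q\chi],[\bM_j,C_\Phi]\big\rangle_\eps+o(1).
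\]
The nonzero entries of $[\bM_j,Q\chi]$ are $M_j(n,n')(\chi(t,\eps n')-\chi(t,\eps n))$. By the Cauchy-Schwarz inequality and \eqref{diss}, the time integral of the sum is at most $\|\nabla_x\chi\|_\infty\|\Phi\|_\infty\sqrt{\mathcal D^\eps}$ in absolute value. This tends to zero, which proves \eqref{cons}. The last assertion follows from Jensen's inequality for $\nu^T$.
\end{proof}

\section{Computation of the kernel}

The next proposition is a version of the kinetic limit of \cite{BOS}, with variable coefficients and in a stronger norm.

\begin{proposition}\label{kin}
For every kernel $\K$, profile $W_0$ and $\eta>0$, there is a control with range and strength independent of $\eps$ such that
\[
\limsup_{\eps\to0}\ \sup_{t\le T}\|\mathcal S_tQW_0-QW^\K(t)\|_\eps\le\eta .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the noise.} Let $g,g'$ be real, even, finitely supported sequences on $\Z^d$ with zero sum, and let $c(x)$ be a polynomial. For $z\in\Lambda$ put
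\[
M_z(n,n')=c(\eps z)\,(g_{n-z}g'_{n'-z}-g'_{n-z}g_{n'-z}).
\]
These matrices form a control of fixed range and strength. We associate with it the kernel
\begin{equation}\label{elem}
c(x)^2b(k,k')^2,\qquad b(k,k')=\hat g(k)\hat g'(k')-\hat g'(k)\hat g(k').
\end{equation}

Finite sums of kernels \eqref{elem}, multiplied by indicators of time intervals, are dense in $L^1$ among all kernels. Indeed, averaging over a fine partition and dropping the diagonal blocks reduces the claim to kernels $1_I(t)1_E(x)(1_{P\times P'}+1_{P'\times P})$, where $P=-P$ and $P'=-P'$ are disjoint. For these, let $c,\hat g,\hat g'$ tend to $1_E,1_P,1_{P'}$ in $L^2$. The constraints $\hat g(0)=\hat g'(0)=0$ do not affect $L^2$ approximation.

By \eqref{duh}, and since $\mathcal S_t$ is a contraction, it is now enough to prove the statement with $\eta=0$ when $\K$ is a time-independent finite sum of kernels \eqref{elem}. We use the union of the corresponding controls. Let $\mathcal L$ be the noise part of the generator in \eqref{cov}.

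\emph{Step 2: the action of the noise.} For a polynomial $f$ we claim that
\begin{equation}\label{LQ}
\mathcal LQf=Q(O_\K f)+\diag\big(-\Op(O_\K f_e),\Op(O_\K f_e)\big)+O(\eps).
\end{equation}
Both sides are additive, so consider one term \eqref{elem}. All blocks are band matrices of fixed width. Freezing $x$ in $c$ and $f$ near a given entry changes that entry by $O(\eps)$. We may therefore take $c=1$ and $f=f(k)$, and compute on $\Z^d$.

The Fourier kernel of $M_z$ is $e^{-2\pi iz\cdot(k-k')}b(k,k')$. Hence $\sum_zM_zf(D)M_z$ is the multiplier with symbol $-\int b(k,k')^2f(k')\,dk'$. The diagonal blocks of $Qf$ are $f_e(D)$, and the off-diagonal blocks are $\pm if_o(D)$. The map $\mathcal L$ sends the upper left block to zero and the lower right block to $2(O_\K f_e)(D)$. It multiplies the off-diagonal blocks by $\sum_zM_z^2$. This replaces $f_o$ by $-f_o\int b^2dk'$, which equals $O_\K f_o$ because $b$ is even in $k'$. So \eqref{LQ} holds.

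\emph{Step 3: the corrector.} Let $\psi$ be a polynomial that is even in $k$, and put $Z=\left(\begin{smallmatrix}0&\Op\psi\\ \Op\psi&0\end{smallmatrix}\right)$. By Lemma \ref{calc}(c),
\[
[\bH,Z]=\diag\big(\Op(2\omega\psi),-\Op(2\omega\psi)\big)+o(1),
\]
and $\mathcal LZ=O(1)$. With \eqref{LQ} this gives
\[
\limsup_{\eps\to0}\big\|(\eps^{-1}[\bH,\cdot\,]+\mathcal L)(Qf+\eps Z)-Q(-v\cdot\nabla_xf+O_\K f)\big\|_\eps\le\|O_\K f_e-2\omega\psi\|_2 .
\]
Since $\omega>0$ almost everywhere, the right side can be made arbitrarily small. Letting $\psi$ vary slowly with $\eps$, we obtain matrices $Qf+o(1)$ whose images under the generator of \eqref{cov} are $Q(-v\cdot\nabla_xf+O_\K f)+o(1)$.

Polynomials are a core for $-v\cdot\nabla_x+O_\K$ on $L^2(X)$. The Trotter-Kato theorem on varying spaces \cite[Chapter 1, Theorem 6.1]{EK} states that, for contraction semigroups, this convergence of generators on a core implies $\sup_{t\le T}\|\mathcal S_tQf-QV^\K_tf\|_\eps\to0$ for every $f\in L^2(X)$.
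\end{proof}

\section{Instantaneous operations}

This section concerns only equation \eqref{boltz}. Let $\sA_\eta$ be the closure of the set of propagators $V^\K_t$ with $t<\eta$, in the strong operator topology of $L^1(X)$. Since all these operators are contractions, $\sA_\eta\sA_{\eta'}\subset\sA_{\eta+\eta'}$. The operations that can be approximated in arbitrarily short time therefore form a closed semigroup
\[
\sG=\bigcap_{\eta>0}\sA_\eta .
\]

For $E\subset\T^d_x$ and $P\subset\T^d_k$, let $\Pi_{E,P}$ be the operator that replaces $f(x,\cdot)$ on $P$ by its mean over $P$ when $x\in E$, and does nothing elsewhere. Then
\begin{equation}\label{sym}
\Pi_{E,P}\in\sG\quad\text{if }P=-P .
\end{equation}
Indeed, the kernel $s(\tau|P|)^{-1}1_E(x)1_P(k)1_P(k')$, run for time $\tau$, has propagator $\exp(s(\Pi_{E,P}-I)-\tau v\cdot\nabla_x)$. Let $\tau\to0$ in its Dyson series, and then let $s\to\infty$.

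\subsection{Mirrors}
Let $1/h$ be an integer, and call the hyperplanes $x_1\in h\Z$ \emph{walls}. Let $I(k)=I(-k)\subset[0,t_0]$ be intervals that depend measurably on $k$ and may be empty. In the \emph{mirror flow}, a point $(x,k)$ moves with velocity $v(k)$, and $k$ changes to $-k$ whenever $x$ meets a wall at a time in $I(k)$. This flow preserves the measure of $X$.

\begin{lemma}\label{mirror}
Transport by the mirror flow during $[0,t_0]$ belongs to $\sA_\eta$ for every $\eta>t_0$.
\end{lemma}
\begin{proof}
Let $a(t,x,k)\ge0$ be bounded and even in $k$, and consider
\begin{equation}\label{flip}
\partial_tf+v\cdot\nabla_xf=-af_o .
\end{equation}
Let $\E_n$ be the conditional expectation in $k$ on the partition into sets $P=B\cup(-B)$, where $B$ is a dyadic cube of side $2^{-n}$. The kernel $(\E_na)\sum_P|P|^{-1}1_P(k)1_P(k')$ has collision operator $f\mapsto(\E_na)(\E_nf-f)$. For bounded $f$ this tends to $-af_o$ in $L^1$. By Duhamel's formula, the propagator of \eqref{flip} on $[0,t_0]$ lies in $\sA_\eta$.

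Let $r(x)$ be the distance to the walls, let $S_w=\{r<w\}$, and take $a=w^{-2}1_{I(k)}(t)1_{S_w}(x)$. We show that the propagator tends to the mirror transport as $w\to0$. The pairs $\{k,-k\}$ do not interact, so by dominated convergence we may fix $k$ with $v_1(k)\ne0$. We may also restrict to the time interval $I(k)$. Then \eqref{flip} reads
\begin{equation}\label{two}
\partial_tf_e+v\cdot\nabla f_o=0,\qquad\partial_tf_o+v\cdot\nabla f_e=-w^{-2}1_{S_w}f_o .
\end{equation}
By contractivity in $L^2(\T^d)$, we may assume that the data are smooth and vanish near the walls.

The solution $\bar f$ given by the mirror flow is then Lipschitz on each strip between two walls, and $\bar f_o=0$ on the walls. Thus $|\bar f_o|\le Cr$. The functions
\[
\tilde f_e=\min(1,r/w)\,\bar f_e,\qquad\tilde f_o=\min\big(1,(r/w-1)_+\big)\,\bar f_o
\]
are Lipschitz, and $\tilde f_o=0$ on $S_w$. They solve \eqref{two} up to errors $O(1)1_{S_{2w}}$ in both equations, and a further error $O(1/w)1_{S_w}$ in the second. For small $w$ the difference $e=f-\tilde f$ vanishes initially, and
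\begin{align*}
\frac12\frac d{dt}\|e\|_2^2&\le-w^{-2}\|e_o\|^2_{L^2(S_w)}+Cw^{-1/2}\|e_o\|_{L^2(S_w)}+Cw^{1/2}\|e\|_2\\
&\le C'w+\|e\|_2^2 .
\end{align*}
Hence $e\to0$. Since also $\tilde f\to\bar f$ in $L^2$, the lemma follows.
\end{proof}

\subsection{Removing the parity constraint}

\begin{lemma}\label{parity}
If $E$ is a cube and $P\cap(-P)=\emptyset$, then $\Pi_{E,P}\in\sG$.
\end{lemma}
\begin{proof}
First let $P\subset\{v_1\ge c\}$ with $c>0$. We take $I(k)$ empty outside $P\cup(-P)$. With the mirrors on, the motion of the pair $\pm k$ is periodic, with period $\vartheta(k)=2h/|v_1(k)|\le2h/c$. The operations below last at most $3h/c$ and move $x$ by $O(h)$. We test them on a continuous function $f$ and let $h\to0$.

In half a period every point is reflected exactly once. Taking $I(k)=[0,\vartheta(k)/2]$, we find that $\sG$ contains the operator $R_P$ that exchanges $f(x,k)$ and $f(x,-k)$ for all $x$ and all $k\in P$.

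Next, let $D_h$ be the union of the right halves of the strips. For $k\in P$, a quarter period of the mirror flow maps
\[
\T^d\times\{k\}\ \text{ onto }\ D_h\times\{k,-k\},\qquad \T^d\times\{-k\}\ \text{ onto }\ D_h^c\times\{k,-k\}.
\]
The remaining three quarters undo this map. Put $t_*=h/c$ and
\[
I(k)=[t_*-\vartheta(k)/4,\ t_*+3\vartheta(k)/4],
\]
so that all modes complete their quarter period at time $t_*$. At that time the value at $(x,\pm k)$ is $f(x,k)+o(1)$ if $x\in D_h$, and $f(x,-k)+o(1)$ otherwise.

At time $t_*$ we insert $\Pi_{E\cap D_h,P\cup(-P)}$, which is allowed by \eqref{sym}. For $x\in E\cap D_h$ it replaces these values by $|P|^{-1}\int_Pf(x,k')dk'+o(1)$. We then finish the mirror flow. For $k\in P$, the final value at $(x,k)$ comes from a point of $D_h$ within $O(h)$ of $x$, and the final value at $(x,-k)$ comes from a point of $D_h^c$ within $O(h)$ of $x$. So the result tends to $\Pi_{E,P}f$ for $x\notin\partial E$, and $\Pi_{E,P}\in\sG$.

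Letting $c\to0$, we obtain $R_P,\Pi_{E,P}\in\sG$ for every $P\subset\{v_1>0\}$. In general, write $P=P'\cup(-P'')$ up to a null set, with disjoint $P',P''\subset\{v_1>0\}$. Then $\Pi_{E,P}=R_{P''}\Pi_{E,P'\cup P''}R_{P''}$.
\end{proof}

\subsection{Local rearrangement}
Let $\mathscr F$ be the set of convex $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. For probability measures on $[0,1]$ put
\[
\mathfrak d(\mu,\mu')=\sup_{\Phi\in\mathscr F}\langle\mu'-\mu,\Phi\rangle .
\]
This function is nonnegative and satisfies the triangle inequality. It is weakly continuous because $\mathscr F$ is compact. For a profile $f$, let $[f]_x$ be the law of $k\mapsto f(x,k)$, and put
\[
\Delta(f,g)=\int_{\T^d}\mathfrak d([f]_x,[g]_x)\,dx .
\]

\begin{lemma}\label{mix}
For all profiles $f,g$ we have $\inf_{G\in\sG}\|Gf-g\|_1\le\Delta(f,g)$.
\end{lemma}
\begin{proof}
Split $\{v_1>0\}$ into $m\ge2$ cells of equal measure, and add their opposites. Both sides of the inequality are continuous in $f,g\in L^1$. So we may assume that $f$ and $g$ are constant on the products of such cells with the cubes of a partition of $\T^d_x$. We treat one cube $E$ at a time, and regard $f,g$ as vectors in $[0,1]^{2m}$. Call a function \emph{accessible} if it lies in the closure of $\sG f$. This closure is invariant under $\sG$.

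\emph{Step 1: exchanges, following \cite{KF}.} Let $B,B'$ be distinct cells with $B'\ne-B$. We show that their values can be exchanged. The operators are linear and fix constants, so we may take the values to be $1$ on $B$ and $0$ on $B'$.

Split the two cells into $n$ equal pieces $B_i$ and $B'_j$. Apply the operators $\Pi_{E,B_i\cup B_j'}$, which lie in $\sG$ by Lemma \ref{parity}, in lexicographic order of $(i,j)$. The common value $a_{ij}$ after step $(i,j)$ satisfies
\[
a_{ij}=\tfrac12(a_{i,j-1}+a_{i-1,j}),\qquad a_{i0}=1,\quad a_{0j}=0 .
\]
So the final value on $B_i$ is $a_{in}=\mathbb P(\xi<i)$, where $\xi$ is the number of tails before the $n$-th head of a fair coin. Since $\xi$ has mean $n$ and variance $2n$, the final mean over $B$ is $n^{-1}\E(n-\xi)_+\le\sqrt{2/n}$. The values stay in $[0,1]$ and their integral is conserved. Hence the result tends in $L^1$ to the exchanged function.

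These transpositions generate all permutations of the $2m$ cells, because $m\ge2$.

\emph{Step 2: doubly stochastic matrices.} Let $S$ be a doubly stochastic matrix with entries in $r^{-1}\Z$. Split each cell into $r$ equal subcells, symmetrically under $k\mapsto-k$. By Step 1 we can permute the subcells so that cell $i$ receives $rS_{ij}$ of them from cell $j$. Averaging over each cell then gives $Sf$. By density, $Sf$ is accessible for every doubly stochastic $S$.

\emph{Step 3: duality.} This is an elementary case of the duality in \cite{GRST}. Let $\uparrow$ denote increasing rearrangement. The minimax theorem and the rearrangement inequality give
\[
\min_S|Sf-g|_{\ell^1}=\max_{|y|_\infty\le1}\Big(y\cdot g-\max_Sy\cdot Sf\Big)\le\max_{|y|_\infty\le1}\sum_iy_i^\uparrow(g_i^\uparrow-f_i^\uparrow).
\]
The pairs $(f_i^\uparrow,y_i^\uparrow)$ form a monotone set, so some $\Phi\in\mathscr F$ has $y_i^\uparrow$ as a subgradient at $f_i^\uparrow$ for every $i$. The last sum is then at most $\sum_i(\Phi(g_i)-\Phi(f_i))\le2m\,\mathfrak d([f]_x,[g]_x)$ for $x\in E$.
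\end{proof}

\section{Proofs of the main results}

\subsection{Realization of entropic evolutions}

\begin{proposition}\label{relax}
Let $\nu$ be an entropic evolution from $W_0$ to $W_1$. There are kernels $\K_i$ such that $W^{\K_i}(T)\to W_1$ in $L^2(X)$ and
\[
W^{\K_i}\rightharpoonup\langle\nu,\theta\rangle,\qquad(W^{\K_i})^2\rightharpoonup\langle\nu,\theta^2\rangle\qquad\text{in }L^2((0,T)\times X).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: regularization.} Extend $\nu$ by $\delta_{F_tW_0}$ for $t<0$ and by $\delta_{F_{t-T}W_1}$ for $t>T$. By \eqref{E}, the extension satisfies the entropy inequalities in the sense of distributions on $\R\times\T^d$. Let $\nu^\kappa$ be its convolution with a nonnegative mollifier of radius $\kappa^2$ in $t$ and $\kappa$ in $x$, and put $m_\Phi=\langle\nu^\kappa,\Phi\rangle$. Uniformly in $k$ and $\Phi\in\mathscr F$, the derivatives of $m_\Phi$ in $(t,x)$ of order at most two are bounded by a constant $C_\kappa$, and $|\nabla_xm_\Phi|\le C/\kappa$. Moreover,
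\begin{equation}\label{point}
\int(\partial_t+v\cdot\nabla_x)m_\Phi\,dk\le0\qquad\text{for all }(t,x).
\end{equation}
Put $\bar\nu_{t,x}=\int\nu^\kappa_{t,x,k}\,dk$. Taylor's formula and \eqref{point} give
\begin{equation}\label{step}
\mathfrak d\Big(\int\nu^\kappa_{t,x-\tau v(k),k}\,dk,\ \bar\nu_{t+\tau,x}\Big)\le C_\kappa\tau^2 .
\end{equation}

They also control the endpoints. By \eqref{point} and the bound on $\nabla_xm_\Phi$, we have $\mathfrak d(\bar\nu_{t,x},\bar\nu_{t+\kappa^2,x})\le C\kappa$. At $t=-\kappa^2$ the convolution sees only the free evolution of $W_0$, and at $t=T+\kappa^2$ only that of $W_1$. Translations are continuous in $L^1$, and the functions of $\mathscr F$ are $1$-Lipschitz. Therefore
\begin{equation}\label{ends}
\gamma(\kappa):=\int\Big(\mathfrak d([W_0]_x,\bar\nu_{0,x})+\mathfrak d(\bar\nu_{T,x},[W_1]_x)\Big)dx\to0\qquad\text{as }\kappa\to0.
\end{equation}

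\emph{Step 2: oscillations in $k$.} Let $\tau=T/n$ and $t_l=l\tau$. For $0\le l<n$, let $q_l(x,k,\cdot)$ be the quantile function of $\nu^\kappa_{t_l,x,k}$. For a large integer $j$ put
\[
g_l(x,k)=q_l(x,k,\{jk_1\}),
\]
where $\{\cdot\}$ is the fractional part. Then $F_sg_l(x,k)\le\theta$ if and only if $\{jk_1\}\le\nu^\kappa_{t_l,x-sv(k),k}([0,\theta])$.

For any measurable $a:\T^d\to[0,1]$, the indicator of the set where $\{jk_1\}\le a(k)$ converges weakly to $a$ as $j\to\infty$. This is the Riemann-Lebesgue lemma when $a$ is simple, and follows in general by enclosing $a$ between simple functions. Hence, for all $s$, $x$ and continuous $\Phi$,
\begin{equation}\label{osc}
\Phi(F_sg_l(x,k))\rightharpoonup m_\Phi(t_l,x-sv(k),k)\quad\text{weakly in }L^2(dk).
\end{equation}
In particular the laws $[F_sg_l]_x$ converge weakly. Put $g_n=W_1$. By \eqref{step}, \eqref{ends} and dominated convergence in $x$,
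\begin{equation}\label{total}
\limsup_{j\to\infty}\Big(\Delta(W_0,g_0)+\sum_{l=1}^n\Delta(F_\tau g_{l-1},g_l)\Big)\le\gamma(\kappa)+C_\kappa T\tau .
\end{equation}

\emph{Step 3: the kernel.} Let $\mathcal E$ be the bracket in \eqref{total} plus $1/j$. By Lemma \ref{mix} there are $G_0,\dots,G_n\in\sG$ with
\[
\|G_0W_0-g_0\|_1+\sum_{l=1}^n\|G_lF_\tau g_{l-1}-g_l\|_1\le\mathcal E .
\]
Consider the evolution that starts from $W_0$, applies $G_l$ at time $t_l$, and is free in between. By contractivity in $L^1$, it stays within $\mathcal E$ of $F_{t-t_l}g_l$ on $(t_l,t_{l+1})$, and it ends within $\mathcal E$ of $W_1$.

Approximate each $G_l$ by a kernel acting during a very short interval after $t_l$, or before $T$ when $l=n$, and take $\K=0$ at all other times. Since $F_t$ is strongly continuous, the resulting solutions $W^\K$ approximate this evolution in $L^1((0,T)\times X)$ and at time $T$.

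For $s=t-t_l\in(0,\tau)$, the limit in \eqref{osc} is within $C_\kappa\tau\|\Phi\|_\infty$ of $m_\Phi(t,x,k)$. Also $m_\Phi\to\langle\nu,\Phi\rangle$ in $L^1$ as $\kappa\to0$. Let $j\to\infty$, then $\tau\to0$, then $\kappa\to0$. All the functions take values in $[0,1]$, and the weak topology is metrizable on bounded sets. A diagonal sequence therefore has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{reach}}
Proposition \ref{nec} shows that (i) implies (iii), and Proposition \ref{relax} shows that (iii) implies (ii).

Assume (ii), and apply Proposition \ref{kin} to $\K_i$ with $\eta=1/i$. For fixed $i$ the control has $\mathcal D^\eps=O(\eps^2)$. Use at scale $\eps$ the control with index $i(\eps)$, where $i(\eps)\to\infty$ slowly enough. The resulting control is admissible, and
\begin{equation}\label{diagonal}
\sup_{t\le T}\|C^\eps(t)-QW^{\K_{i(\eps)}}(t)\|_\eps\to0 .
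\end{equation}
With Lemma \ref{calc}(a), this gives (i) along the whole family and $\|C^\eps(T)-QW_1\|_\eps\to0$.\qed

\subsection{Proof of Theorem \ref{traj}}
Assume (iii). Proposition \ref{relax} gives $W^{\K_i}\rightharpoonup W$ together with convergence of the $L^2$ norms, so (ii) holds. If (ii) holds, then \eqref{diagonal} gives (i).

Assume (i), and put $W(0)=W_0$ and $W(T)=W_1$. Along a subsequence, $C^\eps(t)$ is in local equilibrium with profile $W(t)$ for all $t$ in a set $\mathcal T$ of full measure that contains $0$ and $T$. By \eqref{diss}, the function $e(t)=\|W(t)\|_2^2$ is nonincreasing on $\mathcal T$.

Let $s<s'$ be in $\mathcal T$. Proposition \ref{nec} on $[s,s']$ gives an entropic evolution $\nu$ from $W(s)$ to $W(s')$ with barycenter $W$. Taking $\chi=\chi(t)$ in \eqref{cons} shows that $\int_X\langle\nu_t,\theta^2\rangle=e(s)$ for almost every $t\in(s,s')$. Hence
\[
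\int_X\big\langle\nu_t,(\theta-W(t))^2\big\rangle=e(s)-e(t)\le e(s)-e(s').
\]
Now take a partition of $[0,T]$ with points in $\mathcal T$ and mesh at most $\tau$, and concatenate these measures. We obtain an entropic evolution $\nu^\tau$ from $W_0$ to $W_1$ with
\[
\int_0^T\!\!\int_X\big\langle\nu^\tau,(\theta-W)^2\big\rangle\le\tau\,(e(0)-e(T)).
\]
So $\langle\nu^\tau,\Phi\rangle\to\Phi(W)$ in $L^1$ as $\tau\to0$, for every continuous $\Phi$. Passing to the limit in \eqref{E} gives (iii).\qed

\subsection{Proof of Theorem \ref{time}}

\subsubsection{Proof of (a)}
Let $\mathfrak m$ be the uniform probability on $[-1/T,1/T]^d$. Suppose that there are probability measures $\pi_k$ on this cube such that
\begin{equation}\label{mart}
\int\pi_k(d\xi)\,dk=\mathfrak m(d\xi),\qquad\int v(k)\,\pi_k(d\xi)\,dk=\xi\,\mathfrak m(d\xi),
\end{equation}
where the integrals are over $k$. Under the assumptions of (a) we can take $\pi_k(d\xi)=(1+\xi\cdot\Sigma^{-1}v(k))\,\mathfrak m(d\xi)$.

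Let $W_1\in\mathscr M(W_0)$. As in \cite{Br89}, we spread $W_0$ uniformly over the torus and then run the same process backwards from $W_1$:
\[
\nu_{t,x,k}=\begin{cases}\int[W_0]_{x-t\xi}\,\pi_k(d\xi),&t<T/2,\\[2pt] \int[W_1]_{x+(T-t)\xi}\,\pi_k(d\xi),&t>T/2.\end{cases}
\]
By \eqref{mart}, the integration in $k$ on the right side of \eqref{E} replaces $v$ by $\xi$ and $\pi_k$ by $\mathfrak m$. Integrate along the lines of velocity $\xi$, and note that $T\xi/2$ is uniform on $\T^d$. The right side of \eqref{E} then equals
\[
\int_X\chi(T)\Phi(W_1)-\int_X\chi(0)\Phi(W_0)+\int\chi(T/2,x)\,dx\int_X\big(\Phi(W_0)-\Phi(W_1)\big).
\]
The last term is nonnegative. So $\nu$ is an entropic evolution, and $W_1\in\sR_T(W_0)$.

\subsubsection{Proof of (b)}
Let $c=\|v_i\|_\infty$, and choose $a=1/n$ with $cT<1-2a$. Let $W_0=x_i\in[0,1)$, and let $W_1$ be its translate by $a$ in the direction $x_i$. The two profiles have the same distribution, so $W_1\in\mathscr M(W_0)$.

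Suppose that an entropic evolution $\nu$ joins them. For $\chi=1$, \eqref{E} is an equality. Applying \eqref{E} to $\|\chi\|_\infty\pm\chi$ shows that it is an equality for every $\chi$ and every convex $\Phi$. Both sides are finite signed measures in $\theta$, so equality holds for every bounded Borel function $\Phi$.

Partition $[0,1]$ into $n$ intervals $I$ of length $a$, and take $\Phi=1_I$. Let $\rho$ and $J$ be the integrals of $\nu(I)$ and $v_i\,\nu(I)$ over all variables except $t$ and $y=x_i$. Then
\[
\partial_t\rho+\partial_yJ=0,\qquad|J|\le c\rho,\qquad\rho(0)=1_I,\quad\rho(T)=1_{I+a}.
\]
Let $y_*$ be the point of the circle opposite to the common endpoint of $I$ and $I+a$. Its distance to each of these arcs is $\frac12-a>cT/2$. By finite speed of propagation, forward from $0$ and backward from $T$, the density $\rho$ vanishes in a fixed neighborhood of $y_*$ at all times.

Testing with a function that has slope $1$ outside this neighborhood gives $\iint J\,dy\,dt=a^2$. Summing over the $n$ intervals yields $T\int v_i\,dk=a$. This is impossible because $v$ is odd.

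\subsubsection{Proof of (c)}
Put $c=\frac12(\sqrt{\omega_0^2+4A}-\omega_0)$ and $c'=c+\omega_0$, so that $cc'=A$. Use the variable $s=2\pi k\in(0,\pi)$, with dots for derivatives in $s$. Then $v=\dot\omega$ and
\[
\omega\dot\omega=cc'\sin s,\qquad\omega^2=(c-c'\cos s)^2+(c'\sin s)^2 .
\]
Thus $v\ge0$ on this interval and $\sup v=c$. By (b), the condition $T\ge1/c$ is necessary.

Differentiating the first identity twice gives $\omega\dddot\omega=-\dot\omega(\omega+3\ddot\omega)$. Moreover $\omega=|z|$ with $z=c'e^{-is/2}-ce^{is/2}$. Since $\ddot z=-z/4$, we have $\ddot\omega\ge-\omega/4$. Hence $\dddot\omega\le0$, and $v$ is concave on $0<k<\frac12$. It follows that
\[
|\{k\in\T:v(k)>r\}|\ge\tfrac12(1-r/c)\qquad\text{for }0\le r\le c .
\]
If $T\ge1/c$, the right side is at least $\mathfrak m(\xi>r)$. Therefore $\int(v-r)_+dk\ge\int(\xi-r)_+\,\mathfrak m(d\xi)$ for $r\ge0$, and by symmetry for all $r$. So the law of $v$ dominates $\mathfrak m$ in the convex order.

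By Strassen's theorem \cite{St}, there are then random variables $\xi$ and $\zeta$, with law $\mathfrak m$ and the law of $v$ respectively, such that $\E[\zeta\mid\xi]=\xi$. The conditional law $\pi_k$ of $\xi$ given $\zeta=v(k)$ satisfies \eqref{mart}, and the proof of (a) applies.\qed

\appendix
\section{Example with two temperatures}

Let $d=1$, and let $W_0$ take only the values $0$ and $1$. For $i=0,1$ and $x,t,z\in\R$ put
\[
\Psi_i(x)=\int_0^x\!\!\int_\T W_i(y,k)\,dk\,dy,\qquad\mathfrak h(t,z)=\int_\T(z-tv(k))_+\,dk .
\]

\begin{proposition}
A profile $W_1$ belongs to $\sR_T(W_0)$ if and only if, for all $x,x',y,y'\in\R$,
\begin{equation}\label{trap}
\Psi_1(y)-\Psi_1(y')\le\Psi_0(x)-\Psi_0(x')+\mathfrak h(T,y-x)+\mathfrak h(T,x'-y').
\end{equation}
\end{proposition}
\begin{proof}
The function $\mathfrak h$ is even in $t$. It is the support function of the compact convex set
\[
\mathcal Z=\Big\{\Big(-\int vw\,dk,\int w\,dk\Big):0\le w\le1\Big\}.
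\]
Let $W_1\in\sR_T(W_0)$, and let $W$ be the barycenter of an entropic evolution from $W_0$ to $W_1$. By conservation of energy there is a Lipschitz function $\Psi$ on $[0,T]\times\R$ with
\[
\nabla_{t,x}\Psi=\Big(-\int vW\,dk,\int W\,dk\Big)\in\mathcal Z,\qquad\Psi(0,\cdot)=\Psi_0,\quad\Psi(T,\cdot)=\Psi_1+b
\]
for some constant $b$. Therefore
\begin{equation}\label{lip}
\Psi(p)-\Psi(p')\le\mathfrak h(p-p')
\end{equation}
for all $p,p'$. Adding two such inequalities gives \eqref{trap}.

Conversely, assume \eqref{trap}. Taking $y=x$, $y'=x'$ and $x-x'\to\pm\infty$ shows that $\int W_1=\int W_0$. By \eqref{trap} we can choose $b$ so that the boundary values above satisfy \eqref{lip} on $\{0,T\}\times\R$. McShane's formula $\Psi(p)=\inf_{p'}(\Psi(p')+\mathfrak h(p-p'))$, with $p'$ on the boundary, extends $\Psi$ to the strip and preserves \eqref{lip}. Its gradient is periodic in $x$ and lies in $\mathcal Z$ almost everywhere.

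By measurable selection, this gradient is represented by some $w(t,x,k)\in[0,1]$. Put $\nu=w\delta_1+(1-w)\delta_0$. Then \eqref{E} is an equality for affine $\Phi$. For convex $\Phi$ with $\Phi(0)=\Phi(1)=0$ it reads $\int\chi(T)\Phi(W_1)\le0$, which holds because $\Phi\le0$. So $\nu$ is an entropic evolution from $W_0$ to $W_1$.
\end{proof}

For example, let $W_0=1_{[0,1/2)}(x)$ and $W_1=1-W_0$. These hot and cold halves of the ring can be exchanged if and only if $T\int|v|\,dk\ge\frac12$. Necessity is \eqref{trap} with $x=y=1$ and $x'=y'=\frac12$. For sufficiency, Jensen's inequality gives $\mathfrak h(T,z)\ge\frac12(z-\frac12)_++\frac12(z+\frac12)_+$. Up to a constant, $\Psi_1(y)=\frac12\Psi_0(y-\frac12)+\frac12\Psi_0(y+\frac12)$, so \eqref{trap} follows from $\Psi_0(y)-\Psi_0(x)\le(y-x)_+$. For the unpinned chain \eqref{nn}, the least time for this exchange is $\pi/(4\sqrt A)$.

\end{document}
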